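\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round,authoryear]{natbib}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Cs}{\mathcal{C}_s}
\newcommand{\Ker}{\mathsf{K}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{A smoothness threshold for efficient estimation from large-step stochastic Newton runs, with a transition at dimension four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

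\begin{abstract}
With steps $1/n$, the masked stochastic Newton algorithm is asymptotically efficient when the Hessian is merely continuous. With larger steps $n^{-\alpha}$, $1/2<\alpha<1$, its averaged version is known to be efficient under a Lipschitz condition on the Hessian, and it was left open whether this condition can be dropped. This paper studies all estimators computed from such a run, with both oracles queried at the iterates. The objectives are smooth and strongly convex with an $s$-H\"older Hessian, the gradient noise is additive and Gaussian, and the Hessian noise is additive and bounded. In dimension $d\geq5$, we prove that no estimator is efficient at all these objectives if
\[
s\leq s^*=\frac{(1-\alpha)(d-4)}{2+\alpha(d-4)},
\]
even when it is told the exact gradient and Hessian at every iterate. This answers the open question negatively. The bound is sharp when the steps of the inverse Hessian estimate decrease at least as fast as $n^{-\alpha}$. In that case we construct an offline estimator, using only the noisy gradients and masked Hessians, which is efficient for every $s>s^*$, and for every $s>0$ if $d\leq4$. Below the threshold, it comes arbitrarily close to the best exponent of convergence.
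\end{abstract}

\section{Introduction}

Consider the estimation of the minimizer $\theta^*$ of a convex function $F:\R^d\to\R$ from noisy evaluations of its gradient and Hessian. Stochastic Newton methods use the update
\[
\theta_n=\theta_{n-1}-\alpha_nC_{n-1}g_n(\theta_{n-1}),
\]
where $g_n$ is a stochastic gradient and $C_{n-1}$ estimates the inverse of $H=\nabla^2F(\theta^*)$. An estimator $\hat\theta_n$ is called \emph{asymptotically efficient} at $F$ if
\begin{equation}\label{eq:eff}
\sqrt n\,(\hat\theta_n-\theta^*)\xrightarrow[n\to\infty]{\mathcal L}\mathcal N(0,H^{-1}\Gamma H^{-1}),
\end{equation}
where $\Gamma$ is the covariance of the gradient noise.

The \emph{masked Stochastic Newton Algorithm} (mSNA) of \citet{gps} builds $C_n$ from a few random rows of each stochastic Hessian. These authors obtain \eqref{eq:eff} in two ways. With $\alpha_n=1/(n+c)$, the last iterate is efficient, and the Hessian need only be continuous at $\theta^*$. With steps of order $n^{-\alpha}$, $\alpha<1$, which cope better with a poor starting point, a weighted average of the iterates is efficient if the Hessian is Lipschitz at $\theta^*$. In their conclusion, they ask whether this last assumption can be removed.

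A failure of the average would not settle how far their result can be improved. The algorithm observes Hessians, which describe the nonlinearity responsible for the bias of averaging, so one could hope to use them to cancel this bias. We therefore ask how smooth the Hessian must be for \emph{some} function of the whole run to be efficient.

\paragraph{Related works.}
For averaged stochastic gradient descent (SGD), the conditions of \citet{pj} cover an $s$-H\"older Hessian when $s>(1-\alpha)/\alpha$. The efficiency of conditioned SGD with steps $1/n$ under a continuous Hessian is due to \citet{lp}. \citet{ah} study how fast a conditioning matrix must stabilize for averaging to retain its central limit theorem.

The closest negative result is that of \citet[Theorem 2]{li}, who constructs an objective without the Hessian Lipschitz condition on which tail-averaged SGD misses the rate $n^{-1/2}$. It concerns one estimator. \citet{bns} give sharp lower bounds on the Gaussian approximation of averaged SGD for a smooth objective. Adapting a construction of Ni and Huo, they also bound the accuracy of all estimators of the limiting \emph{variance} from a trajectory, in a model without Hessian observations. To our knowledge, the best accuracy for the minimizer, given a run and its Hessians, has not been determined before.

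\paragraph{Contributions.}
We work with smooth strongly convex objectives whose Hessian is $s$-H\"older, under additive Gaussian gradient noise and additive bounded Hessian noise. Set
\begin{equation}\label{eq:beta}
d_*\coloneqq\max(d-2,2),\qquad
\beta\coloneqq\frac\alpha2+\frac{1-\alpha}{d_*},\qquad
s^*\coloneqq\frac1{2\beta}-1=\frac{(1-\alpha)(d-4)_+}{2+\alpha(d-4)_+}.
\end{equation}
First, for $d\geq5$, we show that no estimator computed from the run converges faster than $n^{-(1+s)\beta}$ at every objective, and that none is efficient at every objective if $s\leq s^*$. The unfavorable objective does not depend on $n$, and the estimator may be given exact derivatives at all iterates. Second, when the steps of the matrix recursion are $\mathcal O(\alpha_n)$, we construct an estimator that matches this bound in every dimension. Under that condition, efficient estimation is possible if and only if $s>s^*$. The threshold is the same with one noisy row of the Hessian per iteration as with the full exact Hessian.

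\paragraph{Paper Organization.}
Section \ref{sec:framework} describes the model. Section \ref{sec:lower} states the lower bound, and Section \ref{sec:upper} presents the matching estimator. All proofs are in the Appendix.

\section{Framework}\label{sec:framework}

\paragraph{Notations.}
We write $\norm\cdot$ for the Euclidean and operator norms, $\norm\cdot_F$ for the Frobenius norm, and $\B(x,r)$ for a closed ball. The Jacobian of a vector field $u$ is $\nabla u$. The density of $\mathcal N(0,V)$ is $\varphi(\cdot\,;V)$, and $\norm p_{C^1}\coloneqq\norm p_\infty+\norm{\nabla p}_\infty$.

\paragraph{Problem setting.}
Fix $d\geq1$, $s\in(0,1]$ and $L\geq2$. The following assumptions hold throughout.
\begin{enumerate}[label=\textbf{(H\arabic*)}]
\item\label{H1} \emph{(Objective).} $F$ belongs to the class $\Cs$ of $C^2$ functions such that $\norm{\theta^*}\leq L$ and, for all $x,y\in\R^d$,
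\[
L^{-1}I_d\preceq\nabla^2F(x)\preceq LI_d,\qquad \norm{\nabla^2F(x)-\nabla^2F(y)}\leq L\norm{x-y}^s.
\]
\item\label{H2} \emph{(Oracles).} We have $g_k(\theta)=\nabla F(\theta)+\xi_k$ and $h_k(\theta)=\nabla^2F(\theta)+W_k$. The $\xi_k$ are i.i.d.\ $\mathcal N(0,\Gamma)$ with $\Gamma$ positive definite. The $W_k$ are i.i.d.\ bounded, centered, symmetric matrices, independent of $(\xi_k)$. These laws do not depend on $F$.
\end{enumerate}

\paragraph{The algorithm.}
Let $\alpha,\gamma\in(1/2,1)$, $c_\alpha,c_\gamma>0$ and $c_\alpha',c_\gamma',\nu\geq0$, and set
\[
\alpha_k=\frac{c_\alpha}{k^\alpha+c_\alpha'},\qquad \gamma_k=\frac{c_\gamma}{k^\gamma+c_\gamma'},\qquad \nu_k=\frac\nu{k^{1-\alpha}}.
\]
The masks $M_k$ are i.i.d.\ projections on $\ell\geq1$ uniformly chosen coordinates, independent of the noises. From a fixed $\theta_0$ and a fixed symmetric positive definite $A_0$, the mSNA computes $\tilde H_k=M_kh_k(\theta_{k-1})$ and
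\begin{align}
\theta_k&=\theta_{k-1}-\alpha_kC_{k-1}g_k(\theta_{k-1}),\qquad C_{k-1}\coloneqq A_{k-1}+\nu_kI_d,\label{eq:theta}\\
A_k&=(I_d-\gamma_k\tilde H_k)A_{k-1}(I_d-\gamma_k\tilde H_k)^T+2\gamma_kM_k,\label{eq:A}
\end{align}
except that $A_k=A_{k-1}$ if $\gamma_k\norm{\tilde H_k}>1/2$. Every $A_k$ is positive definite. Let $\F_k$ be the $\sigma$-field generated by $(\xi_i,W_i,M_i)_{i\leq k}$.

The \emph{record} at time $n$ is $(\theta_{k-1},g_k(\theta_{k-1}),M_k,\tilde H_k)_{1\leq k\leq n}$. It contains everything the algorithm has seen. The \emph{enlarged record} also contains the noises $\xi_k,W_k$ and the exact values $F(\theta_k),\nabla F(\theta_k),\nabla^2F(\theta_k)$ for all $k\leq n$.

\paragraph{In practice.}
Assumptions \ref{H1} and \ref{H2} imply Assumptions (A1)--(A5) of \citet{gps}, with moments of all orders. Their Lipschitz condition (A6) holds if $s=1$. The case $W_k=0$ is the i.i.d.\ model with loss $F(\theta)+\langle\xi,\theta\rangle$. Mini-batches of a fixed size $b$, such as $b=d$, preserve \ref{H2} and replace $\Gamma$ by $\Gamma/b$.

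\section{A Lower Bound for All Estimators}\label{sec:lower}

\subsection{A Ball That the Iterates Miss}

The exponent $\beta$ has a simple heuristic origin. After division by $\sqrt{\alpha_n}$, the errors $\theta_k-\theta^*$ resemble an Ornstein--Uhlenbeck path of duration $n\alpha_n$. For $d\geq3$, such a path typically misses a given ball of radius much less than $(n\alpha_n)^{-1/(d-2)}$. In the original scale, this radius is of larger order than $n^{-1/2}$ exactly when $d\geq5$. We need the following rigorous version.

\begin{proposition}\label{prop:hole}
Let $d\geq5$. There is a constant $K_0$ such that, for every $F\in\Cs$ with $\theta^*\neq\theta_0$ and $\nabla^2F=I_d$ near $\theta^*$, and every $\lambda\in(0,1]$,
\[
\limsup_{n\to\infty}\Prob_F\Big(\min_{k\leq n}\norm{\theta_k-\theta^*}\leq\lambda n^{-\beta}\Big)\leq K_0\lambda^{d-2}.
\]
\end{proposition}

\subsection{Main Lower Bound}

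Modifying $F$ inside an unvisited ball of radius $h$ can move its minimizer by a distance of order $h^{1+s}$ without changing the run. Doing so at infinitely many scales gives the next result.

\begin{theorem}\label{thm:lower}
Let $d\geq5$, and let $\hat\theta_n$ be any sequence of measurable functions of the enlarged record.
\begin{enumerate}[label=\alph*)]
\item For every positive sequence $\eta_n\to0$, there exists $F\in\Cs$ such that
\[
\limsup_{n\to\infty}\Prob_F\big(\norm{\hat\theta_n-\theta^*}\geq\eta_n\,n^{-(1+s)\beta}\big)=1.
\]
\item If $s\leq s^*$, there exists $F\in\Cs$ at which $\hat\theta_n$ is not asymptotically efficient.
\end{enumerate}
\end{theorem}

There is no restriction on $\ell$, on $\gamma\in(1/2,1)$ or on the constants in the steps. Taking $0<s<s^*$ and $\eta_n=1/\ln(n+1)$ answers the question of \citet{gps}.

\begin{corollary}
Let $d\geq5$, and let $\bar\theta_n$ be any weighted average of the iterates \eqref{eq:theta}. There is a problem satisfying Assumptions (A1)--(A5) of \citet{gps} for which $\sqrt n(\bar\theta_n-\theta^*)$ is not tight.
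\end{corollary}

On the same problem, the mSNA with steps $1/(n+c)$ is efficient by their Corollary 4.2. The loss is therefore caused by the large steps, and no later treatment of the record can recover it on the whole class.

\section{A Matching Estimator}\label{sec:upper}

\subsection{The Estimator}

The idea is to reconstruct $\nabla F$ near $\theta^*$, up to an additive constant, from the masked Hessians. The gradients then give the constant. Fix $0<\varepsilon<(1-\alpha)/d_*$ and set
\begin{gather*}
\sigma=\sqrt{\alpha_n},\qquad T=n\alpha_n,\qquad \rho=n^{\varepsilon}T^{-1/d_*},\qquad R=(\ln n)^{1/3},\\
m=2\lfloor n/\ln n\rfloor,\qquad n_0=\lceil n/2\rceil,\qquad Q=\lceil4/\min(\varepsilon,\alpha s,1-\alpha)\rceil.
\end{gather*}
Whenever a step below is undefined, which may happen for small $n$ or when an average is empty, we output $\theta_n$.

\paragraph{Step 1: pilot estimates.}
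With sums over $m/2<k\leq m$, let
\[
z=\frac{\sum\alpha_k\theta_{k-1}}{\sum\alpha_k},\qquad \hat\Gamma=\frac2m\sum g_k(\theta_{k-1})g_k(\theta_{k-1})^T.
\]
Define the rescaled iterates $Z_k=(\theta_k-z)/\sigma$ and the densities $\hat q_k=\varphi\big(\cdot\,;\frac{\alpha_k}{2\alpha_n}A_m\hat\Gamma A_m\big)$.

\paragraph{Step 2: integrating the masked Hessians.}
Let $\psi$ be a smooth, even probability density with compact support in the open unit ball, and let $\psi_t=t^{-d}\psi(\cdot/t)$. With $x'=x/(1-\rho)$, define
\begin{equation}\label{eq:K}
\Ker(x,y)=\int_\rho^1t^{-d}(x'-w_t)\,\psi(w_t)\,dt\in\R^d,\qquad w_t=\frac{y-(1-t)x'}t.
\end{equation}
Differentiating $t\mapsto\int f((1-t)x'+tw)\psi(w)\,dw$ and integrating over $[\rho,1]$ shows that every $C^1$ vector field $f$ satisfies
\begin{equation}\label{eq:rep}
f*\psi_\rho(x)=\int f\psi+\int\nabla f(y)\,\Ker(x,y)\,dy.
\end{equation}
Starting from $n_0$, form $2Q$ consecutive intervals of $\lfloor(n-n_0)/(2Q)\rfloor$ integers each, and let $\I_j$ be the $2j$-th one. Let $\B_j=\B(0,R+Q-j)$ and $u_0=0$. For $1\leq j\leq Q$ and $x\in\B_j$, set
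\begin{equation}\label{eq:u}
u_j(x)=u_{j-1}*\psi_\rho(x)+\frac1{|\I_j|}\sum_{k\in\I_j}\Big(\frac d\ell\tilde H_{k+1}-\nabla u_{j-1}(Z_k)\Big)\frac{\Ker(x,Z_k)}{\hat q_k(Z_k)}.
\end{equation}
Since $\Ker(x,\cdot)$ is supported in the interior of $\B_{j-1}$, only the terms with $Z_k\in\B_{j-1}$ appear.

\paragraph{Step 3: finding the constant and the root.}
Let $\mathcal K=\{m<k\leq n:\norm{Z_{k-1}}\leq R\}$ and
\[
\hat G(\theta)=\sigma u_Q\Big(\frac{\theta-z}\sigma\Big)+\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\big(g_k(\theta_{k-1})-\sigma u_Q(Z_{k-1})\big).
\]
The estimator $\theta_n^\dagger$ is a measurable minimizer of $\norm{\hat G}$ over $\B(z,\sigma R)$.

\subsection{Convergence Results}

\begin{theorem}\label{thm:upper}
Let $d\geq1$, $\ell\geq1$ and $\gamma\geq\alpha$. Then, uniformly over $F\in\Cs$,
\[
\theta^\dagger_n-\theta^*=-\frac1nH^{-1}\sum_{k=1}^n\xi_k+o_{\Prob}\big(n^{-1/2}+n^{3\varepsilon-(1+s)\beta}\big).
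\]
\end{theorem}

Since $s>s^*$ is equivalent to $(1+s)\beta>1/2$, and $\varepsilon$ can be taken arbitrarily small, Theorems \ref{thm:lower} and \ref{thm:upper} combine as follows.

\begin{corollary}\label{cor:iff}
Let $\gamma\geq\alpha$ and $s\in(0,1]$. An estimator based on the record that is asymptotically efficient at every $F\in\Cs$ exists if and only if $s>s^*$. If $s<s^*$, the supremum of the exponents $r$ for which some estimator has error $\mathcal O_{\Prob}(n^{-r})$ at every $F\in\Cs$ is
\[
(1+s)\Big(\frac\alpha2+\frac{1-\alpha}{d-2}\Big).
\]
Both statements also hold for the enlarged record.
\end{corollary}

When $\alpha\leq3/4$, the condition $\gamma\geq\alpha$ follows from the condition $\alpha+\gamma>3/2$ of \citet{gps}. It also covers the choice $\alpha=\gamma=3/4$ of their experiments, for which $s^*=(d-4)/(3d-4)$ when $d\geq4$. As $d\to\infty$, the threshold $s^*$ increases to the value $(1-\alpha)/\alpha$ appearing in the Polyak--Juditsky condition.

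\subsection{Relation to Previous Works}

Proposition \ref{prop:hole} adapts the classical estimate for the probability that a transient random walk visits a ball \citep{de}. The two regimes $T^{-1/2}$ and $T^{-1/(d-2)}$, separated by $d=4$, also govern the Wasserstein convergence of occupation measures of diffusions \citep{wz}. Formula \eqref{eq:rep} is a truncated form of Sobolev's integral representation. Stochastic Hessians were used to transport gradient estimates by \citet{arj}, whose algorithm chooses where to query them. Here the query points are imposed.

The proof of Theorem \ref{thm:upper} uses a local limit theorem for the mSNA (Lemma \ref{lem:llt}). We obtain it by freezing coefficients, in the spirit of the parametrix method that \citet{kmh} apply to Robbins--Monro procedures. Our version allows for the random conditioning matrix and controls the derivative of the density. This control permits an integration by parts, through which each pass of \eqref{eq:u} reduces the remaining error by a power of $n$, although $\hat q_k$ is only a rough approximation of the law of $Z_k$.

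\section*{Conclusion}

In dimension at least five, continuity of the Hessian is not enough for the averaged mSNA to be efficient, nor for any other estimator based on the same large-step run. In the additive Gaussian model with $\gamma\geq\alpha$, the exact requirement on the H\"older scale is $s>s^*$, and the masks have no effect on it.

\paragraph{Limitations and Future Work:}
The estimator $\theta^\dagger_n$ stores the record. It serves to show that the lower bound is sharp, and we do not claim the $\mathcal O(Nd)$ cost of the mSNA for it. We have not proved the upper bound for $\gamma<\alpha$, for non-Gaussian gradient noise, or for a merely continuous Hessian when $d\leq4$. The variant of the mSNA that queries the Hessian at the averaged iterate produces a different record and is not covered.

\begin{thebibliography}{99}
\bibitem[An and Huo(2026)]{ah} An, S. and Huo, X. (2026). When does dynamic preconditioning preserve the Polyak--Ruppert CLT? A stabilization threshold. arXiv:2604.23498.
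\bibitem[Arjevani et al.(2020)]{arj} Arjevani, Y., Carmon, Y., Duchi, J.~C., Foster, D.~J., Sekhari, A., and Sridharan, K. (2020). Second-order information in non-convex stochastic optimization: power and limitations. arXiv:2006.13476.
\bibitem[Belomestny et al.(2026)]{bns} Belomestny, D., Naumov, A., and Samsonov, S. (2026). Lower bounds on inference complexity for Polyak--Ruppert averaged stochastic gradient descent. arXiv:2611.01155.
\bibitem[Dvoretzky and Erd\H{o}s(1951)]{de} Dvoretzky, A. and Erd\H{o}s, P. (1951). Some problems on random walk in space. \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.}, 353--367.
\bibitem[Godichon-Baggioni et al.(2026)]{gps} Godichon-Baggioni, A., Portier, B., and Sall\'e, G. (2026). Complexity reduction in online stochastic Newton methods with potential $\mathcal O(Nd)$ total cost. arXiv:2602.05460.
\bibitem[Hall and Heyde(1980)]{hh} Hall, P. and Heyde, C.~C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
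\bibitem[Konakov et al.(2023)]{kmh} Konakov, V., Mammen, E., and Huang, L. (2023). Local limit theorems and strong approximations for Robbins--Monro procedures. arXiv:2304.10673.
\bibitem[Leluc and Portier(2023)]{lp} Leluc, R. and Portier, F. (2023). Asymptotic analysis of conditioned stochastic gradient descent. \emph{Transactions on Machine Learning Research}.
\bibitem[Li(2024)]{li} Li, C.~J. (2024). Enhancing stochastic optimization for statistical efficiency using ROOT-SGD with diminishing stepsize. arXiv:2407.10955.
\bibitem[Polyak and Juditsky(1992)]{pj} Polyak, B.~T. and Juditsky, A.~B. (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}, 30(4):838--855.
\bibitem[Wang and Zhu(2023)]{wz} Wang, F.-Y. and Zhu, J.-X. (2023). Limit theorems in Wasserstein distance for empirical measures of diffusion processes on Riemannian manifolds. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 59(1).
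\end{thebibliography}

\appendix

\section{Proofs}

The positive constants $c,C$ may change from line to line. They depend neither on $n$ nor on $F\in\Cs$. An event holds \emph{with high probability} (w.h.p.) if its complement has probability $\mathcal O(n^{-p})$ for every $p$. We write $U\prec V$ if, for every $\eta>0$, $\norm U\leq n^\eta V$ w.h.p. These statements are uniform in $F$ and in the indices involved, so they survive union bounds over polynomially many indices. We set
\[
\delta\coloneqq n^{-\min(\alpha s,1-\alpha)/4},\qquad\text{so that}\qquad\sigma^s+T^{-1/2}+\sqrt{\gamma_n}+\nu_n=\mathcal O(\delta^2).
\]
The lemmas used below are proved in Appendix \ref{app:aux}, independently of this section.

\subsection{Proof of Proposition \ref{prop:hole}}

Translate $\theta^*$ to $0$. For a fixed $j$, let $(\theta'_k,A'_k,C_k')$ be the run that uses $F$ up to time $j$ and the objective $\norm\theta^2/2$ afterwards, with the same noises and masks. By Lemma \ref{lem:apriori}, $\theta_k\to0$ and $A_k\to I_d$ almost surely. Hence, with probability tending to $1$ as $j\to\infty$, the two runs coincide forever and the event $\Omega_j=\{C'_k\to I_d\}$ occurs. It suffices to prove the bound for $\theta'$ on $\Omega_j$, with a constant independent of $j$ and $F$.

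Let $\G$ be generated by $\F_j$ and all the $(W_k,M_k)$. The Hessian is constant after time $j$, so every $C_k'$ is $\G$-measurable. Given $\G$, the sequence
\[
\theta'_k=(I_d-\alpha_kC'_{k-1})\theta'_{k-1}-\alpha_kC'_{k-1}\xi_k,\qquad k>j,
\]
is thus a Gaussian Markov chain. On $\Omega_j$, we eventually have $I_d/2\preceq C'_k\preceq2I_d$ and $\alpha_k\leq1/4$. The smallest eigenvalue $\mu_k$ of $\mathrm{Cov}(\theta'_k\mid\G)$ then satisfies
\[
\mu_k\geq(1-4\alpha_k)\mu_{k-1}+\alpha_k^2\lambda_{\min}(\Gamma)/4,
\]
so that eventually $\mu_k\geq\alpha_k\lambda_{\min}(\Gamma)/32$. Let $j'>j$ be a finite $\G$-measurable time from which all these bounds hold.

Each $\theta_k'$ with $k\geq1$ has a density, and $\theta_0\neq0$. Therefore $\min_{k<j'}\norm{\theta'_k}>0$ almost surely, and these early times do not contribute to the upper limit.

Set $h=\lambda n^{-\beta}$ and $J_k=\lfloor h^2/\alpha_k^2\rfloor$. For large $n$ we have $J_k\leq k$ for all $k\leq n$, because $h^2\leq n^{-\alpha}$ and $k\alpha_k^2\geq cn^{1-2\alpha}$. Suppose the chain is in $\B(0,h)$ at a time $k\in[j',n]$. For $0\leq i\leq J_k$, the conditional second moment of $\norm{\theta'_{k+i}}$ is then at most
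\[
h^2+4i\alpha_k^2\,\mathrm{Tr}(\Gamma)\leq K_1^2h^2/2,\qquad K_1^2\coloneqq2+8\,\mathrm{Tr}(\Gamma).
\]
So $\theta'_{k+i}\in\B(0,K_1h)$ with conditional probability at least $1/2$. Consider
\[
U=h^{-2}\sum_{k=j'}^{2n}\alpha_k^2\,\mathbf 1_{\norm{\theta'_k}\leq K_1h}.
\]
Condition on the first visit to $\B(0,h)$ in $[j',n]$. Since $\alpha_{2k}\geq\alpha_k/2$ and $J_k+1\geq h^2/\alpha_k^2$, we get
\[
\Prob\Big(\min_{j'\leq k\leq n}\norm{\theta'_k}\leq h\Bigm|\G\Big)\leq8\,\E[U\mid\G]\leq Ch^{d-2}\sum_{k\leq2n}\alpha_k^{2-d/2}\leq Ch^{d-2}n^{1+\alpha(d-4)/2}.
\]
The second inequality bounds the conditional density of $\theta'_k$ by $C\alpha_k^{-d/2}$. As $(d-2)\beta=1+\alpha(d-4)/2$, the right-hand side is $C\lambda^{d-2}$.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

\paragraph{Construction of the objective.}
Let $\mathbf e$ be the first basis vector. Let $\chi$ be smooth, equal to $1$ on $\B(0,1/2)$, and compactly supported in the open unit ball. For $h,t\in(0,1]$, define
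\[
\Pi_{z,h,t}(\theta)=-c_0\,t\,h^{1+s}\langle\mathbf e,\theta-z\rangle\,\chi\Big(\frac{\theta-z}h\Big).
\]
Its Hessian vanishes outside the annulus $h/2\leq\norm{\theta-z}\leq h$. Fix $c_0\leq1/8$ so small that this Hessian has norm at most $h^s/2$ and $s$-H\"older constant at most $1/2$.

Choose a unit vector $z_1$ with $\norm{z_1-\theta_0}\geq1$, and let $F_1(\theta)=\norm{\theta-z_1}^2/2$. Given $\lambda_j,t_j\in(0,1]$ and increasing integers $n_j$, set
\[
h_j=\lambda_jn_j^{-\beta},\qquad a_j=c_0h_j^{1+s},\qquad F_{j+1}=F_j+\Pi_{z_j,h_j,t_j},\qquad z_{j+1}=z_j+t_ja_j\mathbf e.
\]
We take the $n_j$ large enough that $h_1\leq1/2$ and $h_{j+1}\leq a_j/(8j)$. Then $\B(z_{j+1},h_{j+1})\subset\B(z_j,h_j/4)$, so the annuli are disjoint. By induction, $F_{j+1}(\theta)-\norm{\theta-z_{j+1}}^2/2$ is constant on $\B(z_j,h_j/2)$.

The series of perturbations converges in $C^2$. Let $F=\lim F_j$. At any two given points, at most two perturbations have a nonzero Hessian. Hence the Hessians of $F$ and of every $F_j$ have their spectrum in $[1/2,3/2]$ and have H\"older constant at most $1$. The minimizer of $F_j$ is $z_j\in\B(z_1,1/2)$, and that of $F$ is $\theta^*=\lim z_j$. All these functions therefore belong to $\Cs$, and
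\begin{equation}\label{eq:tail}
\theta^*-z_{j+1}\in[0,a_j/(8j)]\,\mathbf e.
\end{equation}

Proposition \ref{prop:hole} applies to $F_j$. So, for $n_j$ large, the run under $F_j$ avoids $\B(z_j,h_j)$ up to time $n_j$ with probability at least $1-2K_0\lambda_j^{d-2}$. Outside this ball, $F=F_j$. On that event, the runs under $F$ and $F_j$ with the same noises and masks have the same enlarged record. Thus, whatever the later choices, every Borel set $E$ satisfies
\begin{equation}\label{eq:tv}
\Prob_F(\hat\theta_{n_j}\in E)\geq\Prob_{F_j}(\hat\theta_{n_j}\in E)-2K_0\lambda_j^{d-2}.
\end{equation}

\paragraph{Proof of a).}
Take $\lambda_j=1/j$. Since $\eta_n\to0$, we can also require $\eta_{n_j}n_j^{-(1+s)\beta}\leq a_j/(4j)$. The $j$ open balls with centers $z_j+(i/j)a_j\mathbf e$, $1\leq i\leq j$, and radius $a_j/(2j)$ are disjoint. One of them contains $\hat\theta_{n_j}$ with $\Prob_{F_j}$-probability at most $1/j$. Choose $t_j$ so that $z_{j+1}$ is its center. By \eqref{eq:tail} and \eqref{eq:tv},
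\[
\Prob_F\big(\norm{\hat\theta_{n_j}-\theta^*}\geq a_j/(4j)\big)\geq1-1/j-2K_0j^{2-d}\longrightarrow1.
\]

\paragraph{Proof of b).}
For $s<s^*$, apply a) with $\eta_n=1/\ln(n+1)$. For $s=s^*$, suppose that $\hat\theta_n$ is efficient at every element of $\Cs$. Take $t_j=1$ and $\lambda_j=\lambda$, so that $a_j=c_0\lambda^{1+s}n_j^{-1/2}$. By \eqref{eq:eff} at $F_j$, whose Hessian at $z_j$ is $I_d$, we can take $n_j$ so large that
\[
\Prob_{F_j}\big(\langle\mathbf e,\hat\theta_{n_j}-z_j\rangle\leq a_j\big)\geq1/2+c\lambda^{1+s},
\]
where $c>0$ depends only on $c_0$ and $\Gamma$. By \eqref{eq:tail} and \eqref{eq:tv}, for all $j$,
\[
\Prob_F\big(\langle\mathbf e,\hat\theta_{n_j}-\theta^*\rangle\leq0\big)\geq1/2+c\lambda^{1+s}-2K_0\lambda^{d-2}.
\]
Since $d-2>1+s$, the right-hand side exceeds $1/2$ if $\lambda$ is small. This contradicts \eqref{eq:eff} at $F$.\qed

\subsection{Proof of Theorem \ref{thm:upper}}

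We use the rescaled errors $X_k=(\theta_k-\theta^*)/\sigma$ and the densities $q_k$ introduced in Appendix \ref{app:llt}.

\paragraph{Pilot estimates.}
Let $x_0=(z-\theta^*)/\sigma$, so that $Z_k=X_k-x_0$. Summing \eqref{eq:X} over $m/2<k\leq m$ gives
\[
x_0\sum\alpha_k=X_{m/2}-X_m+\sum\alpha_kb_{k-1}-\sum\frac{\alpha_k}\sigma C_{k-1}\xi_k.
\]
By Lemma \ref{lem:apriori} and \eqref{eq:burk}, the right-hand side is $\prec1+T\delta^2+\sqrt T$. Since $\sum\alpha_k\geq cT/\ln n$, we obtain $x_0\prec\delta^2$. Moreover $\hat\Gamma-\Gamma\prec\sigma$, because $g_k(\theta_{k-1})-\xi_k\prec\sigma$, and $A_m-H^{-1}\prec\delta^2$. Consequently, for $n_0\leq k\leq n$,
\begin{equation}\label{eq:pilot}
\norm{q_k(\cdot+x_0)-\hat q_k}_{C^1}\prec\delta,\qquad\norm{1/\hat q_k}_{C^1(\B_0)}\leq e^{CR^2}=n^{o(1)}\quad\text{w.h.p.}
\end{equation}

\paragraph{Bounds on the kernel.}
Let $x\in\B_0$. The integrand in \eqref{eq:K} vanishes unless $\norm{y-x}\leq t(\norm{x'}+1)$. So only the values $t\geq(\rho+\norm{x-y})/(CR)$ contribute, and $\Ker(x,\cdot)$ is supported in $\B(x,\ln n)$. Each derivative in $x$ or $y$ costs a factor $C/t$. For any derivative $\partial^i$ of order $i\leq2$ in $(x,y)$, this gives
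\begin{equation}\label{eq:Kbound}
\norm{\partial^i\Ker(x,y)}\leq(\ln n)^C(\rho+\norm{x-y})^{1-d-i}.
\end{equation}

\paragraph{One pass of Step 2.}
Let $u(x)=\nabla F(z+\sigma x)/\sigma$ and $f_j=u-u_j$, and define
\[
[f]_j=\sup_{x,y\in\B_j}\norm{f(x)-f(y)}+\rho\sup_{\B_j}\norm{\nabla f}.
\]
We claim that
\begin{equation}\label{eq:contract}
[f_j]_j\prec\sigma^s\rho^{1+s}+\sigma+(\delta+n^{-\varepsilon})[f_{j-1}]_{j-1}.
\end{equation}
Write $f=f_{j-1}$. We apply Lemma \ref{lem:occ} to $\I=\I_j$. Because of the gap before $\I_j$, the quantities $f$, $x_0$ and $\hat q_k$ are measurable with respect to the $\sigma$-field $\F_{j_0}$ of that lemma. Let $p_k$ be the densities it provides, and let $\hat p_k=p_k(\cdot+x_0)$.

We have $\frac d\ell\tilde H_{k+1}=\nabla u(Z_k)+\zeta_{k+1}$, where the $\zeta_{k+1}$ are bounded martingale differences. Subtracting \eqref{eq:u} from $u$ and using \eqref{eq:rep}, we find
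\[
f_j(x)=(u-u*\psi_\rho)(x)+\int f\psi-E_1(x)-E_2(x)-E_3(x),
\]
where, with $\phi_k(y)=\nabla f(y)\Ker(x,y)/\hat q_k(y)$,
\begin{align*}
E_1(x)&=\frac1{|\I_j|}\sum_{k\in\I_j}\int\nabla f(y)\Ker(x,y)\Big(\frac{\hat p_k(y)}{\hat q_k(y)}-1\Big)dy,\\
E_2(x)&=\frac1{|\I_j|}\sum_{k\in\I_j}\Big(\phi_k(Z_k)-\int\phi_k\hat p_k\Big),\qquad
E_3(x)=\frac1{|\I_j|}\sum_{k\in\I_j}\zeta_{k+1}\frac{\Ker(x,Z_k)}{\hat q_k(Z_k)}.
\end{align*}
The constant $\int f\psi$ does not affect $[f_j]_j$. Since $\psi$ is even and $\nabla u$ has H\"older constant $L\sigma^s$, we have $[u-u*\psi_\rho]_j\leq C\sigma^s\rho^{1+s}$.

\emph{Bounding $E_1$.} By Lemma \ref{lem:occ} and \eqref{eq:pilot}, $\norm{\hat p_k/\hat q_k-1}_{C^1(\B_0)}\prec\delta$. Integrate by parts in $y$, which replaces $\nabla f$ by $f-f(0)$ and leaves no boundary term. By \eqref{eq:Kbound}, $\int(\norm\Ker+\norm{\nabla_y\Ker})\,dy\leq(\ln n)^C$. Hence $E_1(x)\prec\delta[f]_{j-1}$.

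\emph{Bounding $E_2$.} Fix $\eta>0$ and divide $\phi_k(\cdot-x_0)$ by $n^\eta\sup_{\B_{j-1}}\norm{\nabla f}$, unless this supremum is zero, in which case $E_2=0$. By \eqref{eq:pilot} and \eqref{eq:Kbound}, each coordinate of the resulting function satisfies the hypothesis of Lemma \ref{lem:occ}, on an $\F_m$-measurable event of high probability. Therefore $E_2(x)\prec n^{-\varepsilon}\rho\sup_{\B_{j-1}}\norm{\nabla f}\leq n^{-\varepsilon}[f]_{j-1}$.

\emph{Bounding $E_3$.} This is a sum of martingale differences with predictable bounds. By the second estimate of Lemma \ref{lem:occ}, the sum of the squares of these bounds is $\prec\sigma^2$. Stop the martingale before that sum exceeds $n^\eta\sigma^2$ and apply the first inequality of \eqref{eq:burk}. This gives $E_3(x)\prec\sigma$.

By \eqref{eq:Kbound}, $\rho\nabla_x\Ker$ satisfies the bounds just used for $\Ker$. The three estimates thus also hold for $\rho\nabla E_i(x)$. After dividing $E_1$ and $E_2$ by $[f]_{j-1}$, the $E_i$ and their gradients are $n^C$-Lipschitz in $x$ w.h.p. A union bound over a grid of mesh $n^{-C-2}$ makes the estimates uniform on $\B_j$. This proves \eqref{eq:contract}.

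Finally, $[f_0]_0\leq CR$ and $(\delta+n^{-\varepsilon})^Q=\mathcal O(1/n)$. Since $\sigma\rho\leq Cn^{\varepsilon-\beta}$ and $\alpha>1/2$, applying \eqref{eq:contract} $Q$ times gives
\begin{equation}\label{eq:omega}
\omega\coloneqq\sigma[f_Q]_Q\prec(\sigma\rho)^{1+s}+\alpha_n,\qquad\text{so}\qquad\omega=o_{\Prob}\big(n^{3\varepsilon-(1+s)\beta}+n^{-1/2}\big).
\end{equation}

\paragraph{Step 3.}
Let $\bar\xi=|\mathcal K|^{-1}\sum_{k\in\mathcal K}\xi_k$. By the definition of $\hat G$,
\[
\norm{\hat G(\theta)-\nabla F(\theta)-\bar\xi}\leq\omega\qquad\text{for all }\theta\in\B(z,\sigma R).
\]
Since $R\to\infty$, the tail bound of Lemma \ref{lem:apriori} shows that $\Prob(k\notin\mathcal K)\to0$ uniformly over $\eta n\leq k\leq n$, for each $\eta>0$. Thus $\E[n-|\mathcal K|]=o(n)$. The event $\{k\in\mathcal K\}$ belongs to $\F_{k-1}$, so
\[
\E\Big\lVert\sum_{k\leq n,\ k\notin\mathcal K}\xi_k\Big\rVert^2=\mathrm{Tr}(\Gamma)\,\E[n-|\mathcal K|]=o(n),\qquad\text{and}\qquad\bar\xi=\frac1n\sum_{k=1}^n\xi_k+o_{\Prob}(n^{-1/2}).
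\]
Let $\tilde\theta$ solve $\nabla F(\tilde\theta)=-\bar\xi$. By \ref{H1}, $\tilde\theta-\theta^*=-H^{-1}\bar\xi+\mathcal O(\norm{\bar\xi}^{1+s})$. In particular, $\tilde\theta\in\B(z,\sigma R)$ with probability tending to $1$. On this event,
\[
L^{-1}\norm{\theta^\dagger_n-\tilde\theta}\leq\norm{\nabla F(\theta^\dagger_n)+\bar\xi}\leq\norm{\hat G(\theta^\dagger_n)}+\omega\leq\norm{\hat G(\tilde\theta)}+\omega\leq2\omega.
\]
Together with \eqref{eq:omega}, this proves the theorem.\qed

\section{Auxiliary results}\label{app:aux}

We use the inequalities of Burkholder and Rosenthal \citep[Theorems 2.10 and 2.12]{hh}. For martingale differences $Y_i$ with respect to a filtration $(\G_i)$, and $p\geq2$,
\begin{gather}
\Big\lVert\sum Y_i\Big\rVert_{L^p}^2\leq C_p\Big\lVert\sum\norm{Y_i}^2\Big\rVert_{L^{p/2}}\leq C_p\sum\norm{Y_i}_{L^p}^2,\label{eq:burk}\\
\E\Big\lVert\sum Y_i\Big\rVert^p\leq C_p\,\E\Big(\sum\E[\norm{Y_i}^2\mid\G_{i-1}]\Big)^{p/2}+C_p\sum\E\norm{Y_i}^p.\label{eq:ros}
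\end{gather}
We also use Chung's classical lemma. Let $a_k$ stand for $\alpha_k$ or $\gamma_k$, let $q\geq0$, and let $j$ be large. If $0\leq x_k\leq(1-ca_k)x_{k-1}+Ca_k^{1+q}$ for $k>j$, then $x_k\leq C'a_k^q+x_j\exp(-c\sum_{i=j+1}^ka_i)$.

\subsection{A priori bounds}

\begin{lemma}\label{lem:apriori}
Let $\alpha,\gamma\in(1/2,1)$. Each moment of $\norm{A_k}$ is bounded in $k$. For $m/2\leq k\leq n$ and $t>0$,
\[
\theta_k-\theta^*\prec\sigma,\qquad A_k-H^{-1}\prec\delta^2,\qquad\Prob\big(\norm{\theta_k-\theta^*}>t\sqrt{\alpha_k}\big)\leq C(t^{-2}+n^{-1}).
\]
In particular, by the Borel--Cantelli lemma, $\theta_n\to\theta^*$ and $A_n\to H^{-1}$ almost surely.
\end{lemma}

\begin{proof}
We start with a one-step inequality. Let $\Psi\geq0$ be a $C^2$ function with bounded Hessian, so that $\norm{\nabla\Psi}^2\leq C\Psi$. Let $p\geq1$ be an integer, and let $V$ be a random vector such that
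\[
\langle\nabla\Psi(x),\E V\rangle\leq-c\Psi(x)+Cb,\qquad\norm V_{L^{2p}}^2\leq C(1+\Psi(x)).
\]
Then, for all small enough $a\leq b$,
\begin{equation}\label{eq:step}
\E\Psi(x+aV)^p\leq(1-c'a)\Psi(x)^p+C'ab^p.
\end{equation}
Indeed, $\norm{\nabla^2(\Psi^p)}\leq C\Psi^{p-1}$, so the expected second-order Taylor remainder is at most $Ca^2(1+\Psi(x))(\Psi(x)+a^2)^{p-1}$. Young's inequality then gives \eqref{eq:step}.

\emph{The matrices.} Since $\tilde H_k$ is bounded, the truncation in \eqref{eq:A} is inactive after a deterministic time $k_0$, which we take large. Let $\kappa=\ell/d$, $H_k=\nabla^2F(\theta_{k-1})$ and
\[
\Phi_k(A)=(I_d-\kappa\gamma_kH_k)A(I_d-\kappa\gamma_kH_k)+2\kappa\gamma_kI_d.
\]
For $k>k_0$,
\begin{equation}\label{eq:Adec}
A_k=\Phi_k(A_{k-1})+\gamma_k\Xi_k+\mathcal O(\gamma_k^2\norm{A_{k-1}}),
\end{equation}
where the $\Xi_k$ are martingale differences with $\norm{\Xi_k}\leq C(1+\norm{A_{k-1}})$. As $H_k\succeq I_d/L$, inequality \eqref{eq:step} applies with $\Psi=\norm\cdot_F^2$, $a=\gamma_k$ and $b=1$. This bounds the moments of $\norm{A_k}$.

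Define $N_k=(1-\gamma_k)N_{k-1}+\gamma_k\Xi_k$ and $P_k=\Phi_k(P_{k-1})$, starting from $N_{k_0}=0$ and $P_{k_0}=I_d$. By \eqref{eq:burk}, $\norm{N_k}_{L^p}=\mathcal O(\sqrt{\gamma_k})$. By induction, $L^{-1}I_d\preceq P_k\preceq2LI_d$. The map $\Phi_k$ is $(1-\kappa\gamma_k/L)$-Lipschitz, so $D_k=A_k-N_k-P_k$ satisfies
\[
\norm{D_k}\leq(1-\kappa\gamma_k/L)\norm{D_{k-1}}+C\gamma_k\big(\norm{N_{k-1}}+\gamma_k\norm{A_{k-1}}\big).
\]
Therefore $\norm{A_k-P_k}_{L^p}=\mathcal O(\sqrt{\gamma_k})$ for every $p$.

\emph{The iterates.} Let $k_1=\lceil n^{(1-\alpha)/2}\rceil$. By the above, w.h.p.\ $(2L)^{-1}I_d\preceq C_i\preceq3LI_d$ for all $i\in[k_1,n]$. Also, w.h.p.\ $\norm{C_i}\leq n$ and $\norm{\xi_i}\leq n$ for all $i\leq k_1$, which gives $\norm{\theta_{k_1}-\theta^*}\leq n^{Ck_1}$. Let $E_k$ be the event that this last bound holds and that the two-sided bound on $C_i$ holds for $k_1\leq i<k$. These events decrease, and $E_k\in\F_{k-1}$ for $k>k_1$. On $E_k$, apply \eqref{eq:step} with $\Psi=F-F(\theta^*)$ and $a=b=\alpha_k$. For $m/4\leq k\leq n$, Chung's lemma yields
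\[
\E[\Psi(\theta_k)^p\mathbf 1_{E_k}]\leq C\alpha_k^p+n^{Ck_1}e^{-cm^{1-\alpha}}\leq C'\alpha_k^p.
\]
This proves both claims on $\theta_k$ in that range.

Lastly, $\norm{\Phi_k(H^{-1})-H^{-1}}\leq C\gamma_k(\norm{H_k-H}+\gamma_k)$, and $H_k-H\prec\sigma^s$. Iterating the contractions $\Phi_k$ from time $\lceil m/4\rceil$ gives $P_k-H^{-1}\prec\sigma^s+\gamma_n$ for $k\geq m/2$. The claim on $A_k$ follows.
\end{proof}

\subsection{A local limit theorem}\label{app:llt}

From now on, $\gamma\geq\alpha$ and $n$ is large. Let $X_k=(\theta_k-\theta^*)/\sigma$ and $b_k=X_k-C_k\nabla F(\theta_k)/\sigma$. Then
\begin{equation}\label{eq:X}
X_k=(1-\alpha_k)X_{k-1}+\alpha_kb_{k-1}-\frac{\alpha_k}\sigma C_{k-1}\xi_k.
\end{equation}
By Lemma \ref{lem:apriori}, $b_k=(I_d-C_kH)X_k+\mathcal O(\norm{C_k}\sigma^s\norm{X_k}^{1+s})\prec\delta^2$ for $m/2\leq k\leq n$.

Let $\tau$ be the first $k\geq n_0$ at which one of $\norm{b_k}$, $\norm{A_k-H^{-1}}$ and $\norm{\nabla^2F(\theta_k)-H}$ exceeds $\delta$. Then $\tau>n$ w.h.p. Set $b'_k=b_k\mathbf 1_{k<\tau}$. Set $C'_k=C_{k\wedge\tau}$ if $\tau>n_0$, and $C'_k=H^{-1}$ otherwise. Define $X'_k$ by \eqref{eq:X} with these coefficients, starting from $X'_{n_0}=X_{n_0}$. Thus $X'=X$ on $[n_0,n]$ w.h.p.

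Let $S=H^{-1}\Gamma H^{-1}$ and $S_k=C'_k\Gamma C'_k$. By \eqref{eq:Adec} and $\gamma_n=\mathcal O(\alpha_n)$, the following bounds hold almost surely on $[n_0,n]$:
\begin{equation}\label{eq:sure}
\norm{S_k-S}\leq C\delta,\qquad\norm{S_{k+1}-S_k}\leq C\alpha_n,\qquad\norm{\E[S_{k+1}-S_k\mid\F_k]}\leq C\alpha_n\delta.
\end{equation}
This is the only place where $\gamma\geq\alpha$ is used. Note that $\xi_{k+1}$ is independent of $(\F_k,S_{k+1})$. Finally, set
\[
J=\lceil(\ln n)^2/\alpha_n\rceil,\qquad t_{j,k}=\min(1,(k-j)\alpha_n),\qquad q_k=\varphi\Big(\cdot\,;\frac{\alpha_k}{2\alpha_n}S\Big).
\]

\begin{lemma}\label{lem:llt}
For $n_0\leq j<k\leq n$, let $p_{j,k}$ be the conditional density of $X'_k$ given $\F_j$.
\begin{enumerate}[label=\alph*)]
\item There is a constant $K_2$ such that $\norm{p_{j,k}}_\infty\leq K_2\,t_{j,k}^{-d/2}$.
\item If $J\leq k-j\leq2J$ and $\norm{X'_j}\leq n$, then $\norm{p_{j,k}-q_k}_{C^1}\leq C\delta(\ln n)^2$.
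\end{enumerate}
\end{lemma}

\begin{proof}
By conditioning at time $k-J$, it suffices to treat $k-j\leq2J$. For $j\leq i\leq k$, let
\[
\pi_i=\prod_{l=i+1}^k(1-\alpha_l),\qquad v_i=\sum_{l=i+1}^k\pi_l^2\frac{\alpha_l^2}{\alpha_n}.
\]
We have $1-\pi_i^2=\sum_{l=i+1}^k\pi_l^2\alpha_l(2-\alpha_l)$ and $\alpha_l=\alpha_k(1+\mathcal O(J/n))$. Hence
\begin{equation}\label{eq:v}
v_i=\frac{\alpha_k}{2\alpha_n}(1-\pi_i^2)(1+\mathcal O(\delta)),\qquad c\,t_{i,k}\leq v_i\leq C\,t_{i,k}.
\end{equation}
For $j\leq i<k$, define
\begin{align*}
G_i(y)&=\varphi(y-\pi_iX'_i;\,v_iS_i),\\
\tilde G_i(y)&=\varphi\big(y-\pi_iX'_i-\pi_{i+1}\alpha_{i+1}b'_i;\ v_iS_i+v_{i+1}(S_{i+1}-S_i)\big).
\end{align*}
Given $\F_i$ and $S_{i+1}$, the vector $\pi_{i+1}X'_{i+1}$ is Gaussian, with mean $\pi_iX'_i+\pi_{i+1}\alpha_{i+1}b'_i$ and covariance $(v_i-v_{i+1})S_i$. It follows that $\E[G_{i+1}\mid\F_i]=\E[\tilde G_i\mid\F_i]$ for $i<k-1$, and that $\tilde G_{k-1}=p_{k-1,k}$. Telescoping gives the identity
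\begin{equation}\label{eq:tele}
p_{j,k}=G_j+\sum_{i=j}^{k-1}\E[\Delta_i\mid\F_j],\qquad\Delta_i\coloneqq\E[\tilde G_i\mid\F_i]-G_i.
\end{equation}

In the variable $w=(y-\pi_iX_i')/\sqrt{v_i}$, we have $\tilde G_i=v_i^{-d/2}\varphi(w-\mu;S_i+\Lambda)$. Here $\norm\mu\leq C\alpha_n\delta v_i^{-1/2}\leq1$ and $\Lambda=(v_{i+1}/v_i)(S_{i+1}-S_i)$. Expand to first order in $\mu$ and to second order in $\Lambda$. The covariances involved stay in a fixed compact set of positive definite matrices. So all the derivatives of $\varphi$ that appear are bounded by $C\varphi(w;K_3I_d)$, for some constant $K_3$. Using \eqref{eq:sure} and $v_i\leq C$, we obtain
\begin{equation}\label{eq:Delta}
|\Delta_i(y)|+\norm{\nabla\Delta_i(y)}\leq C\alpha_n\delta\,v_i^{-1}\varphi(y-\pi_iX'_i;K_3v_iI_d).
\end{equation}
By \eqref{eq:v}, $\alpha_n\sum_{i=j}^{k-1}v_i^{-1}\leq C(\ln n)^2$.

We prove a) by induction on $k$. We claim that, for $j\leq i<k$,
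\[
\E[\varphi(y-\pi_iX'_i;K_3v_iI_d)\mid\F_j]\leq C(1+K_2)\,t_{j,k}^{-d/2}.
\]
If $t_{i,k}\geq t_{j,k}/2$, bound $\varphi$ by its maximum. Otherwise $\pi_i\geq c$ and $t_{j,i}\geq t_{j,k}/2$. The left-hand side is then at most $\pi_i^{-d}\norm{p_{j,i}}_\infty$, and the induction hypothesis applies. Inserting this claim into \eqref{eq:tele} and \eqref{eq:Delta} gives
\[
\norm{p_{j,k}-G_j}_{C^1}\leq C(1+K_2)\,\delta(\ln n)^2\,t_{j,k}^{-d/2}.
\]
Since $\norm{G_j}_\infty\leq Ct_{j,k}^{-d/2}$ and $\delta(\ln n)^2\to0$, the induction closes for a large fixed $K_2$.

In case b), $t_{j,k}=1$ and $\pi_j\leq e^{-(\ln n)^2}$. By \eqref{eq:sure} and \eqref{eq:v}, $\norm{G_j-q_k}_{C^1}\leq C\delta$. The last display then concludes the proof.
\end{proof}

\subsection{Sums along the trajectory}

\begin{lemma}\label{lem:occ}
Let $\I\subset[n_0+J,n]$ be an interval of integers, and let $j_0=\min\I-J$. There are random densities $(p_k)_{k\in\I}$ with $\norm{p_k-q_k}_{C^1}\prec\delta$ and the following property. If the point $x$ and the real functions $\phi_k$ are $\F_{j_0}$-measurable and
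\[
|\phi_k(y)|\leq(\rho+\norm{y-x})^{1-d}\,\mathbf 1_{\norm{y-x}\leq\ln n},
\]
then
\[
\frac1n\sum_{k\in\I}\Big(\phi_k(X_k)-\int\phi_kp_k\Big)\prec\rho\,n^{-\varepsilon},\qquad\frac1{n^2}\sum_{k\in\I}\phi_k(X_k)^2\prec\sigma^2.
\]
\end{lemma}

\begin{proof}
We may replace $X$ by $X'$. Cut $\I$ into consecutive blocks $\I^{(l)}$ of length $J$, the last one possibly shorter. Let $i_l=\min\I^{(l)}-J$, and put $p_k=p_{i_l,k}$ for $k\in\I^{(l)}$. Lemma \ref{lem:llt} b) gives the bound on $p_k-q_k$.

Suppose first that $|\phi_k|\leq\mathbf 1_{\B(x,r)}$, with $\rho\leq r\leq2\ln n$. Let $a=\min(d,2)$ and $\Theta=r^a(\ln n)^2/\alpha_n$. Since $\alpha>1/2$, we have $\rho\geq T^{-1/2}\geq\sigma$, so $\Theta\geq1$. By Lemma \ref{lem:llt} a), for $j_0\leq i<k$,
\[
\E[|\phi_k(X'_k)|\mid\F_i]\leq\min(1,Cr^dt_{i,k}^{-d/2})\leq Cr^at_{i,k}^{-a/2}.
\]
The sum of these conditional expectations over $k\in\I\cap[i,i+J]$ is therefore at most $C\Theta$.

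Let $U_l=\sum_{k\in\I^{(l)}}|\phi_k(X'_k)|$. The same lemma gives $\E[U_l\mid\F_{i_l}]\leq C|\I^{(l)}|r^d$. For an integer $p\geq1$, expand $U_l^p$, order the $p$ indices, and condition successively, starting from the largest index. This yields
\[
\E[U_l^p\mid\F_{i_l}]\leq C_p|\I^{(l)}|\,r^d\,\Theta^{p-1}.
\]
The sums $Y_l=\sum_{k\in\I^{(l)}}(\phi_k(X'_k)-\int\phi_kp_k)$ are centered given $\F_{i_l}$, and $Y_{l-2}$ is $\F_{i_l}$-measurable. Apply \eqref{eq:ros} separately to even and odd $l$. For $p\geq2$,
\[
\E\Big|\sum_lY_l\Big|^p\leq C_p\big((nr^d\Theta)^{p/2}+nr^d\Theta^{p-1}\big).
\]
Since $0\leq d-a\leq d_*$, we have $nr^d/\Theta=Tr^{d-a}/(\ln n)^2\geq T\rho^{d_*}/(\ln n)^2\geq1$. So the first term dominates, and
\[
\frac1n\sum_lY_l\prec\big(r^{d+a}/T\big)^{1/2}.
\]
Taking $\phi_k=\mathbf 1_{\B(x,r)}$ also shows that the number of $k\in\I$ with $X_k'\in\B(x,r)$ is $\prec nr^d$.

In the general case, split $\phi_k$ over $\B(x,\rho)$ and the dyadic annuli around it. There are $\mathcal O(\ln n)$ pieces, and the piece of outer radius $r$ is bounded by $Cr^{1-d}$. Note that $2+a-d\geq2-d_*$ and $2-d_*\leq0$. The contribution of this piece to the first sum is therefore
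\[
\prec\big(r^{2+a-d}/T\big)^{1/2}\prec\big(\rho^{2-d_*}/T\big)^{1/2}=\rho\,n^{-\varepsilon d_*/2}\leq\rho\,n^{-\varepsilon}.
\]
Its contribution to the second sum is $\prec r^{2-d}/n\prec\rho^{-d_*}/n\leq T/n=\sigma^2$.
\end{proof}

\end{document}
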